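# Replacing Entangled Correlation Devices in Decentralized Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a decentralized partially observable Markov decision process (DEC-POMDP) can coordinate through a correlation device. A classical device saves memory but never raises the optimal value. A device that distributes entangled quantum systems can raise it. We prove that the gain is limited by how unpredictable the device makes the team. Suppose that an outside observer, who sees the states and observations and holds a share of the device, predicts all joint actions through step $t$ with probability $g$. Then a classical device reproduces the process through step $t$ to within $1-g^2$ in total variation. The bound covers every finite-dimensional device and every DEC-POMDP with classical actions and observations. It does not depend on the dimension, the horizon, or the numbers of agents, actions and observations. Consequently, adding one agent whose task is to predict the others, with a suitable penalty for errors, removes all benefit of entanglement from any discounted DEC-POMDP. Likewise, adding one player to a one-round game of classical value $\omega$ gives a game of entangled value at most $\sqrt{\omega}$. In contrast, for two agents making a single decision, every fixed rational reward table either is solved by linear programming or is NP-hard and benefits from entanglement under some information structure.

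## 1. Introduction

The DEC-POMDP describes a team whose members act on private observations and share a reward. Because the members cannot pool what they know, anything that they can share before execution begins is of interest. Bernstein, Amato, Hansen, and Zilberstein (2009) introduced one such resource, the *correlation device*, which supplies common random signals to the agents' finite-state controllers. They proved that it can always be exchanged for additional memory without loss of value. The underlying reason is that its signals can be drawn in advance.

Physics permits a stronger device. Agents that measure parts of an entangled system can coordinate better than any list of signals allows (Clauser, Horne, Shimony, & Holt, 1969). This effect has been studied in team theory (Deshpande & Kulkarni, 2022) and in multiagent learning (Gardiner, Romero, Tivnan, Dal Fabbro, & Pappas, 2026). It also changes planning fundamentally. Policy iteration approximates the classical optimum to any accuracy, whereas no algorithm can do so for the entangled optimum (Ji, Natarajan, Vidick, Wright, & Yuen, 2020).

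In this paper, we ask when an entangled device can be exchanged for a classical one. A natural condition is that the team's actions be *predictable*. This is on its face much weaker than being drawn in advance. A predictor may wait for the observations and then choose a measurement that destroys its own share of the device. It learns what the team does on one history, while a classical device must settle what each agent does on all histories.

Earlier work addresses this gap mainly for one-round games. Particular games are known to force unpredictability (Pironio et al., 2010), and perfect predictability on all inputs is known to imply classical behavior (Ramanathan, Liu, Wu, & Pironio, 2025). The closest quantitative result is due to Kempe, Kobayashi, Matsumoto, Toner, and Vidick (2011). They add a third player to check the other two, and obtain a classical strategy by performing the measurements for all questions in succession. Their error grows polynomially with the number of questions, and they left open whether a constant gap could be achieved. Brandão and Harrow (2013) avoid this dependence when the questions are independent and many players are added. Ito and Vidick (2012) obtain a constant gap for a specially designed algebraic game. None of these results gives a useful bound for general DEC-POMDPs, where the questions are histories. Histories are exponentially numerous, correlated across agents, and influenced by earlier actions.

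Our main result is a bound with none of these dependencies. For every finite-dimensional entangled joint policy, we find a single classical device that imitates it in all environments, with error at most twice the failure probability of any predictor. To our knowledge, such a bound is new even for one-round games. The proof avoids measuring the agents' actual state repeatedly. It expresses the predictable part of their behavior as a quadratic form, and bounds the form by iterating the associated map on an unentangled state.

Section 2 sets up the model. Section 3 shows how widely entanglement helps when nobody has to predict the team. Section 4 proves the replacement theorem, and Section 5 applies it to planning and to the complexity of entangled games. Two proofs are deferred to the appendices.

## 2. Formal Model of Correlated Decision Making

We first recall the decision problem, and then define the two kinds of device and the observer.

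### 2.1 Decentralized POMDPs

A DEC-POMDP with $n$ agents has the following components.

- A finite state set $S$, with initial state $s^0$.
- Finite sets $A_i$ and $\Omega_i$ of actions and observations for each agent $i$. Joint actions and joint observations are written $a$ and $o$.
- Transition probabilities $T(s'|s,a)$ and observation probabilities $O(o|a,s')$.
- A reward $R(s,a)$ and a discount factor $0\le\beta<1$. We put $\Delta=\max R-\min R$.

Observations may depend on the actions of other agents, so the model includes classical communication through the environment.

A *$t$-trajectory* is a sequence $\tau=(s^0,a^0,s^1,o^1,a^1,\dots,s^t,o^t,a^t)$. The environment's contribution to its probability is

$$e(\tau)=\prod_{j=1}^{t}T(s^j|s^{j-1},a^{j-1})\,O(o^j|a^{j-1},s^j).$$

The *local history* of agent $i$ is $h_i=(a_i^0,o_i^1,a_i^1,\dots,o_i^t,a_i^t)$. A *joint history* $h$ consists of one local history per agent, all of the same length. When a function of joint histories is applied to a trajectory, we mean its value at the joint history of that trajectory.

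### 2.2 Classical and Entangled Devices

For a deterministic joint policy $\pi$, let $\chi_\pi(h)$ be 1 if every action in $h$ is the one that $\pi$ prescribes, and 0 otherwise. A *classical device* is a probability distribution $\nu$ over deterministic joint policies. We write $\nu(h)=\mathbb{E}_{\pi\sim\nu}\,\chi_\pi(h)$. Under $\nu$, a $t$-trajectory has probability

$$q_t(\tau)=e(\tau)\,\nu(\tau).$$

A correlated finite-state controller takes this form once all its random choices are drawn beforehand. The value $V(\nu)$ is the expected discounted reward. It is at most the ordinary optimum $V^*$, which finite controllers with no device approach arbitrarily closely.

An *entangled device* consists of a finite-dimensional complex Hilbert space $\mathcal{H}_i$ for each agent and a state $\rho$ on $\mathcal{H}=\bigotimes_i\mathcal{H}_i$. A state is a positive semidefinite matrix of trace one. Agent $i$ selects its actions by measuring its own system, choosing each measurement in the light of its history. Any such procedure is described by positive semidefinite matrices $P_i(h_i)$ on $\mathcal{H}_i$ that satisfy

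$$\sum_{a_i}P_i(a_i)=I,\qquad \sum_{a_i}P_i(h_i,o_i,a_i)=P_i(h_i)\quad\text{for all }h_i,o_i. \tag{1}$$

We call $\rho$ together with these matrices an *entangled joint policy*. Put

$$P(h)=\bigotimes_i P_i(h_i),\qquad m(h)=\operatorname{Tr}\big(\rho P(h)\big).$$

Note that $0\preceq P(h)\preceq I$. A $t$-trajectory now has probability

$$p_t(\tau)=e(\tau)\,m(\tau).$$

The *entangled optimum* is the supremum of the expected discounted reward over all entangled joint policies, in all finite dimensions.

A matrix on $\mathcal{H}$ is *separable* if it is a nonnegative combination of product states $\rho_1\otimes\dots\otimes\rho_n$. Separable states behave classically. Indeed, for a product state, let agent $i$ follow $(h_i,o_i)$ by the action $a_i$ with probability

$$\operatorname{Tr}\big(\rho_iP_i(h_i,o_i,a_i)\big)\big/\operatorname{Tr}\big(\rho_iP_i(h_i)\big),$$

choosing arbitrarily if the denominator vanishes. Its first action has probabilities $\operatorname{Tr}(\rho_iP_i(a_i))$. Drawing all these choices independently in advance gives a classical device with $\nu(h)=m(h)$ for every $h$. Mixtures of product states correspond to mixtures of such devices.

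### 2.3 Observers

An *observer* holds a further finite-dimensional system $\mathcal{E}$. Its joint state with the agents is any state $\sigma$ on $\mathcal{H}\otimes\mathcal{E}$ with $\operatorname{Tr}_{\mathcal{E}}\sigma=\rho$. At each step, it is shown the system state and the joint observation, and it announces a guess of the joint action. It has no influence on the process.

Let $F(\tau)\succeq0$ be the matrix on $\mathcal{E}$ for the event that the observer announces the actions of $\tau$ when shown the states and observations of $\tau$. As in (1),

$$\sum_aF(s^0,a)=I,\qquad \sum_aF(\tau,s,o,a)=F(\tau).$$

Hence $F(\tau)\preceq I$. Summing backward from the last step gives

$$\sum_{\tau}e(\tau)F(\tau)=I, \tag{2}$$

where $\tau$ ranges over the $t$-trajectories. For a set $W$ of $t$-trajectories, the probability that the trajectory lies in $W$ and all guesses through step $t$ are correct is

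$$g_t(W)=\sum_{\tau\in W}e(\tau)\operatorname{Tr}\big(\sigma\,(P(\tau)\otimes F(\tau))\big).$$

We write $g_t$ when $W$ contains all $t$-trajectories. Revealing the true joint action after each guess would not affect these numbers, since it tells the observer nothing new before its first error.

## 3. The Utility of Entanglement

Before limiting the benefit of entanglement, we show that it is common.

### 3.1 An Example

The following problem is the game of Clauser et al. (1969). After an idle first step, the state becomes a uniformly random pair of bits $(x,y)$. Agent 1 observes $x$ and agent 2 observes $y$. Each chooses a bit, and the reward is 1 if $a_1\oplus a_2=xy$ and 0 otherwise. No further rewards are paid.

With any classical device, the agents succeed with probability at most $3/4$. With one entangled pair, they can succeed with probability $\cos^2(\pi/8)>0.85$. No amount of memory can therefore replace the pair.

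### 3.2 Two-Agent Teams

Consider two agents who each make one decision, with a fixed rational reward table $R(s,a_1,a_2)$. An *information structure* is a finitely supported distribution $\mu$ of $(s,\theta_1,\theta_2)$, where agent $i$ observes $\theta_i$. A *non-signalling device* is a conditional distribution of $(a_1,a_2)$ given $(\theta_1,\theta_2)$ in which the marginal of $a_i$ depends only on $\theta_i$. These devices include the entangled ones, and the best of them can be found by linear programming.

**Theorem 1** *For every finite rational two-agent reward table, exactly one of the following holds.*

*(a) Under every information structure, the non-signalling optimum equals the classical optimum.*

*(b) Computing the classical optimum from the information structure is NP-hard, and under some information structure an entangled pair of three-dimensional systems exceeds it.*

The proof, in Appendix A, combines the classification of Thapper and Živný (2016) with a configuration of vectors due to Yu and Oh (2012). A link between hardness and quantum advantage was developed earlier by Ciardo (2024) for the perfect satisfaction of constraints.

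Thus, for two agents, any table that linear programming fails to solve in this way rewards entanglement somewhere. Section 5 shows that one additional, fully informed agent can remove the reward while preserving the hardness.

## 4. Replacing an Entangled Device

Fix an entangled joint policy. For each joint history, define

$$\kappa(h)=\operatorname{Tr}\big(\rho^{1/2}P(h)\,\rho^{1/2}P(h)\big).$$

Since $\rho^{1/2}P(h)\rho^{1/2}\succeq0$ and $0\preceq P(h)\preceq I$, we have

$$0\le\kappa(h)\le m(h). \tag{3}$$

We think of $\kappa$ as the predictable part of $m$. We first show that a classical device can supply all of $\kappa$, and then that a successful observer forces $\kappa$ to be large.

### 4.1 The Predictable Part Is Classical

The following inequality is the central step.

**Lemma 1** *Let $w$ be a nonnegative, finitely supported function on joint histories, and let $c=\max_\pi\sum_hw(h)\chi_\pi(h)$. Then $\sum_hw(h)\kappa(h)\le c$.*

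**Proof:** On the real vector space of Hermitian matrices on $\mathcal{H}$, define

$$L(X)=\sum_hw(h)\,P(h)XP(h).$$

This map is self-adjoint for the inner product $\operatorname{Tr}(XY)$, and it preserves the order $\preceq$. Because every $P(h)$ is a tensor product, it also takes separable matrices to separable matrices.

Let $Y$ be separable. Using $P(h)^2\preceq P(h)$, and then the fact that separable states behave classically, we get

$$\operatorname{Tr}L(Y)=\sum_hw(h)\operatorname{Tr}\big(YP(h)^2\big)\le\sum_hw(h)\operatorname{Tr}\big(YP(h)\big)\le c\operatorname{Tr}Y.$$

The identity matrix is separable. By induction, $\operatorname{Tr}L^k(I)\le c^k\dim\mathcal{H}$ for every $k$.

Now let $\lambda$ be an eigenvalue of $L$, with a Hermitian eigenvector $Z$ of operator norm one. Applying $L^k$ to $-I\preceq Z\preceq I$ gives

$$-L^k(I)\preceq\lambda^kZ\preceq L^k(I).$$

Therefore $|\lambda|^k\le\operatorname{Tr}L^k(I)\le c^k\dim\mathcal{H}$. Taking $k$th roots and letting $k$ grow yields $|\lambda|\le c$.

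Since $L$ is self-adjoint, it follows that $\operatorname{Tr}(XL(X))\le c\operatorname{Tr}X^2$ for every Hermitian $X$. The lemma is the case $X=\rho^{1/2}$. □

Bounding eigenvalues through the iterates of the identity is standard in the theory of positive maps (Evans & Høegh-Krohn, 1978). The point here is that the iterates remain separable, although the conclusion applies to an entangled $\rho$. The idea of controlling a top eigenvalue by product states was suggested by the argmax rounding that Jeronimo, Wu, and Xu (2026) used for de Finetti theorems.

Duality turns the inequality into a device.

**Lemma 2** *There is a classical device $\nu$ such that $\nu(h)\ge\kappa(h)$ for every joint history $h$.*

**Proof:** Let $J$ be a finite set of joint histories. Let $K\subseteq\mathbb{R}^J$ consist of the vectors that lie coordinatewise below $(\nu(h))_{h\in J}$ for some $\nu$. This set is the sum of a polytope and the nonpositive orthant, so it is closed and convex.

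If $(\kappa(h))_{h\in J}$ were outside $K$, there would be a vector $w$ with $\sum_hw(h)\kappa(h)>\sup_{x\in K}w\cdot x$. The supremum is finite only if $w\ge0$, and it then equals the number $c$ of Lemma 1. This contradicts that lemma. So the required inequalities can be met on every finite $J$.

The deterministic joint policies form a countable product of finite sets, and the distributions on this space are weakly compact. Each inequality $\nu(h)\ge\kappa(h)$ defines a closed set, because $\chi_\pi(h)$ depends on finitely many coordinates of $\pi$. By compactness, some $\nu$ meets all the inequalities. □

### 4.2 Error Bounds

The next lemma is the argument of Barnum and Knill (2002) for the near-optimality of the "pretty good" measurement, applied to trajectories.

**Lemma 3** *For every observer and every set $W$ of $t$-trajectories, $g_t(W)^2\le\sum_{\tau\in W}e(\tau)\kappa(\tau)$.*

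**Proof:** Put $B(\tau)=\operatorname{Tr}_{\mathcal{E}}\big(\sigma(I\otimes F(\tau))\big)$. Then $0\preceq B(\tau)\preceq\rho$, so we can write $B(\tau)=\rho^{1/2}C(\tau)\rho^{1/2}$ with $0\preceq C(\tau)\preceq I$. By (2), $\sum_\tau e(\tau)\operatorname{Tr}B(\tau)=1$.

The form $\langle X,Y\rangle=\operatorname{Tr}(\rho^{1/2}X\rho^{1/2}Y)$ is symmetric and positive semidefinite on Hermitian matrices. It satisfies

$$\langle P(\tau),P(\tau)\rangle=\kappa(\tau),\qquad\langle C(\tau),C(\tau)\rangle=\operatorname{Tr}\big(B(\tau)C(\tau)\big)\le\operatorname{Tr}B(\tau).$$

The Cauchy–Schwarz inequality now gives

$$g_t(W)=\sum_{\tau\in W}e(\tau)\langle C(\tau),P(\tau)\rangle\le\Big(\sum_{\tau\in W}e(\tau)\operatorname{Tr}B(\tau)\Big)^{1/2}\Big(\sum_{\tau\in W}e(\tau)\kappa(\tau)\Big)^{1/2}.$$

The first factor is at most one. □

These lemmas combine to give the main theorem.

**Theorem 2** *For every finite-dimensional entangled joint policy, there is a classical device $\nu$ with the following properties. They hold simultaneously for all DEC-POMDPs with the given action and observation sets, all observers, and all $t$.*

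*(a) For every set $W$ of $t$-trajectories, $q_t(W)\ge g_t(W)^2$.*

*(b) The total variation distance between $p_t$ and $q_t$ is at most $1-g_t^2$.*

*(c) The value $V$ of the entangled joint policy satisfies*

$$V-V^*\le V-V(\nu)\le\Delta\sum_{t\ge0}\beta^t\,(1-g_t^2).$$

**Proof:** Take $\nu$ from Lemma 2. It depends only on $\rho$ and the matrices $P_i$. By that lemma and (3), both $q_t(\tau)$ and $p_t(\tau)$ are at least $e(\tau)\kappa(\tau)$. Lemma 3 therefore gives

$$\sum_{\tau\in W}\min\{p_t(\tau),q_t(\tau)\}\ge g_t(W)^2.$$

This proves (a). The total variation distance equals $1-\sum_\tau\min\{p_t(\tau),q_t(\tau)\}$, so taking $W$ to be all $t$-trajectories proves (b).

The reward at step $t$ is a function of the $t$-trajectory with range at most $\Delta$. By (b), its expectations under $p_t$ and $q_t$ differ by at most $\Delta(1-g_t^2)$. Summing with discounts proves (c). □

The linear dependence on the failure probability cannot be improved. In the example of Section 3.1, let the device show a random flag to both agents and the observer. With probability $\epsilon$, the flag tells the agents to use their entangled pair. Otherwise they follow an optimal deterministic policy. The observer can ensure $1-g_1^2\le2\epsilon$. The agents succeed with probability at least $3/4+\epsilon/10$, so every classical device is at distance at least $\epsilon/10$. Part (b) is thus tight to within a factor of 20 on this family.

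The theorem is also specific to quantum devices. There are nonclassical behaviors whose outcomes a non-signalling observer can determine once it learns the inputs (Acín, Cavalcanti, Passaro, Pironio, & Skrzypczyk, 2016).

### 4.3 Bounds in Terms of Entropy

Over a long run, even a good observer will eventually err, and $g_t$ will be small. An additive measure of unpredictability is then more informative. Leave the observer's system unmeasured, and let $H_t$ be the conditional von Neumann entropy of $a^t$, given $\mathcal{E}$ and the part of the trajectory that precedes $a^t$.

**Theorem 3** *The device of Theorem 2 can be chosen so that, for every DEC-POMDP with the given action and observation sets, every extension $\sigma$ of $\rho$, and every $t$,*

$$\sum_\tau p_t(\tau)\log\frac{p_t(\tau)}{q_t(\tau)}\le\sum_{j=0}^tH_j.$$

The proof appears in Appendix B. Read from right to left, the theorem is a guarantee of randomness. The entropy that a team generates, as seen by any outside observer, is at least the relative entropy from its behavior to the nearest classical behavior.

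## 5. Problems in Which Entanglement Has No Value

So far the observer has been a tool of analysis. We now make it a member of the team.

### 5.1 Audited DEC-POMDPs

Given a DEC-POMDP $M$, form $M^+$ by adding one agent, the *auditor*. Its observation is the joint observation of the original agents, and its action is a guess of their joint action. The states and transitions are unchanged. The reward is that of $M$, less a penalty of $2\Delta/(1-\beta)$ at each step on which the guess is wrong.

**Theorem 4** *For every discounted DEC-POMDP $M$, the entangled optimum of $M^+$, the classical optimum of $M^+$, and the classical optimum $V^*$ of $M$ are equal.*

**Proof:** If the original agents follow a deterministic joint policy, the auditor can compute their actions from its observations. It never incurs a penalty, so both optima of $M^+$ are at least $V^*$. The classical optimum is at most the entangled one, since deterministic policies are one-dimensional entangled policies.

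Now take any entangled joint policy for $M^+$. The original agents follow an entangled joint policy for $M$, of value $V$, and the auditor is an observer for it. Let $N$ be the time of the first wrong guess, with $\beta^N=0$ if there is none. Then $1-g_t=\Pr(N\le t)$. By Theorem 2(c),

$$V-V^*\le2\Delta\sum_{t\ge0}\beta^t\Pr(N\le t)=\frac{2\Delta}{1-\beta}\,\mathbb{E}\,\beta^N.$$

The right side is the expected discounted penalty for the first wrong guess. The value in $M^+$ is therefore at most $V^*$. □

In an audited problem, finite controllers with no device come arbitrarily close to the entangled optimum. Moreover, that optimum can be approximated by running the policy iteration algorithm of Bernstein et al. (2009) on $M$.

### 5.2 One-Round Games

In a *one-round game* $G$, a referee draws a tuple of questions from a finite distribution, sends one to each player, and accepts or rejects according to the questions and answers. Let $\omega(G)$ be the optimal classical acceptance probability, and let $\omega^*(G)$ be the supremum over finite-dimensional entangled strategies.

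Form $G^+$ by adding one player who receives all the questions. The referee accepts if the original players win $G$ and the new player repeats all their answers.

**Theorem 5** *For every one-round game $G$, with any number of players,*

$$\omega(G)=\omega(G^+)\le\omega^*(G^+)\le\sqrt{\omega(G)}.$$

**Proof:** Against deterministic strategies the new player can always answer correctly, which gives the equality. The middle inequality is immediate.

For the last inequality, view $G$ as a DEC-POMDP in the manner of Section 3.1. The state at step 1 is the tuple of questions, each agent observes its own question, and the actions at step 1 are the answers. An entangled strategy for $G^+$, extended by fixed actions at all other steps, gives an entangled joint policy and an observer. Let $W$ be the set of winning 1-trajectories. The strategy is accepted with probability $g_1(W)$, and Theorem 2(a) gives $g_1(W)^2\le q_1(W)\le\omega(G)$. □

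This transformation preserves a constant gap for every game, whereas the guarantee of Kempe et al. (2011) deteriorates with the number of questions. Classical hardness results therefore transfer directly.

**Corollary 1** *For every $0<\epsilon<1$, it is NP-hard to distinguish explicitly given three-player one-round games with $\omega=1$ from those with $\omega^*\le\epsilon$. The answer sets can be taken to have size depending only on $\epsilon$.*

**Proof:** By the PCP theorem (Arora, Lund, Motwani, Sudan, & Szegedy, 1998) and parallel repetition (Raz, 1998), it is NP-hard to distinguish two-player games with $\omega=1$ from those with $\omega\le\epsilon^2$, with answer sets of size depending only on $\epsilon$. The game $G^+$ is constructed in polynomial time. Apply Theorem 5. □

Constant-gap NP-hardness for three entangled players was stated by Vidick (2016). An error was later found in the analysis of the low-degree test on which it rested (Vidick, 2020; see also Natarajan & Nirkhe, 2024). The proof above needs no quantum analysis of such a test.

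Similarly, every language in NEXP has a two-prover one-round proof with perfect completeness and exponentially small error (Feige & Lovász, 1992). Theorem 5 makes such a proof sound against three entangled provers. This gives a short new proof of the inclusion $\mathrm{NEXP}\subseteq\mathrm{MIP}^*$ of Ito and Vidick (2012).

## 6. Conclusion

A classical correlation device can be removed because its signals can be fixed in advance. We have shown that, for a finite-dimensional entangled device, it is enough that the team's actions can be predicted as the observations arrive. The loss is linear in the probability of a prediction error and does not depend on the size of the problem. One additional agent can therefore remove the benefit of entanglement from any discounted DEC-POMDP. Three questions remain open here.

**Constructing the Replacement** Lemma 2 obtains the classical device by separation and compactness. It gives no efficient procedure for sampling from the device, and no bound on controller size in terms of the dimension of the entangled system.

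**The Square Root** We do not know whether the exponent $1/2$ in Theorem 5 is the best possible.

**Commuting Measurements** In a more general model, the agents use commuting operators on one infinite-dimensional space. Lemma 1 relies on the tensor product and the trace, and we make no claim for that model.

## Appendix A. Proof of Theorem 1

Let $\Gamma$ be a finite set of rational-valued functions on powers of a finite domain $D$. An *instance* is a nonnegative rational combination of these functions, applied to variables, that is to be minimized. A function is *expressible with constants* if it arises from an instance by fixing some variables and minimizing over others.

We use the following result of Thapper and Živný (2016, Theorem 6 and Lemmas 1, 3 and 5 in the arXiv version). Either the basic linear programming relaxation is exact for every instance, or minimization is NP-hard and there is a set $D'\subseteq D$ with three properties.

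1. Every instance has the same minimum over $D'$ as over $D$.
2. Any map $D'\to D'$ that takes the optimal solutions over $D'$ of every instance to optimal solutions is a bijection.
3. There are distinct $b,c\in D'$ and functions $u,f$, expressible with constants over $D'$, such that $\operatorname{argmin}u=\{b,c\}$ and $f(b,c)=f(c,b)<f(b,b)=f(c,c)$.

The relaxation assigns a distribution to each term, subject to agreement of the marginals on each variable.

**Translation.** Take $D=A_1\times A_2$, and let $\Gamma$ consist of the functions $(x,y)\mapsto-R(s,x_1,y_2)$ for $s\in S$. A rational information structure is an instance whose variables are the signals of the two agents. Any non-signalling device gives a feasible solution of its relaxation, after fixing the unused coordinates arbitrarily. If the relaxation is always exact, (a) follows for rational $\mu$, and then for all $\mu$ by continuity.

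Conversely, an instance defines an information structure. Draw a term in proportion to its weight, let it determine $s$, and show its first variable to agent 1 and its second to agent 2. Deterministic joint policies are then exactly the assignments into $D$. In the second case of the cited result, the team problem is therefore NP-hard. It remains to exhibit an entangled advantage, which also excludes (a).

**Thirteen vectors.** Following Yu and Oh (2012), consider these vectors in $\mathbb{R}^3$: the three coordinate vectors $e_k$, the six vectors $e_i\pm e_j$ with $i<j$, and the four vectors $(1,\pm1,\pm1)$. Give the first nine weight $w_v=3$ and the last four weight $w_v=2$. For $x\in\{0,1\}^{13}$, put

$$\Phi(x)=\sum_vw_vx_v-3\sum_{\{v,v'\}:\,v\perp v'}x_vx_{v'}.$$

We claim that $\Phi\le11$. Dropping one member of a selected orthogonal pair does not decrease $\Phi$, so assume that no such pair is selected. The first nine vectors split into three orthogonal triples $\{e_k,e_i+e_j,e_i-e_j\}$, each contributing at most 3. There are three cases.

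- If at most one of the last four vectors is selected, the total is at most 11.
- If two are selected, they exclude both vectors $e_i\pm e_j$ in two of the triples. The coordinate vectors are mutually orthogonal, so only one of those two triples contributes. The total is at most 10.
- If three or four are selected, they exclude all six vectors $e_i\pm e_j$. The total is at most $3+8$.

**An instance with constants.** After shifting and scaling, assume that $\min u=0$ and that $f$ is the indicator of equality on $\{b,c\}$. For large $\Lambda$, the function

$$f'(y,y')=\min_z\,[f(y,z)+f(z,y')+\Lambda u(z)]$$

is the indicator of inequality on $\{b,c\}$.

Introduce a variable $y_v$ for each vector, and a reference variable $y_0$. When these take values in $\{b,c\}$, put $x_v=\mathbf{1}[y_v\ne y_0]$. Then

$$2x_vx_{v'}=x_v+x_{v'}-\mathbf{1}[y_v\ne y_{v'}].$$

So $-\Phi$ is, up to a constant, a nonnegative combination of copies of $f$ and $f'$. Each copy acts on a pair $(y_0,y_v)$, or on a pair $(y_v,y_{v'})$ with $v\perp v'$. Add a large multiple of $u$ on each of the fourteen variables, so that all minimizers assign them values in $\{b,c\}$.

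Expand every copy of $f$, $f'$ and $u$ into its defining terms, using fresh auxiliary variables. Call each expansion a *block*. For some constant $C$, the resulting instance has value $C-\Phi(x)$ once the auxiliary variables are optimized. Its minimum is thus at least $C-11$.

**Removing the constants.** The maps in property 2 are bijections closed under composition, so they form a group $\mathcal{G}$. For each map $\gamma\notin\mathcal{G}$, some instance has an optimal solution whose image under $\gamma$ is not optimal. Merge the variables to which that solution gives equal values. This produces an instance on variables $(r_d)_{d\in D'}$ for which $r_d=d$ is optimal and $r_d=\gamma(d)$ is not. Let $I_0$ be the sum of these instances. The identity is optimal for $I_0$, and every optimal solution of $I_0$ over $D'$ belongs to $\mathcal{G}$.

Replace each constant $d$ in our instance by $r_d$, and add a large multiple of $I_0$. An optimal solution over $D'$ now restricts to some $\gamma\in\mathcal{G}$ on the variables $r_d$. Applying $\gamma^{-1}$ gives an optimal solution with $r_d=d$. By property 1, the classical minimum is at least $C'-11$, where $C'$ is $C$ plus the minimum of the added term.

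**The entangled policy.** The agents share the unit vector $3^{-1/2}\sum_je_j\otimes e_j$. Let $\Pi_v$ be the projection onto $v$. An agent determines a value in $D'$ for the variable it is shown, and plays its own coordinate of that value.

- The variable $r_d$ receives $d$, and $y_0$ receives $b$.
- For $y_v$, the agent measures $\Pi_v$. It uses $c$ on outcome 1 and $b$ on outcome 0.
- For an auxiliary variable, the agent measures the projections associated with its block. There are at most two, and they commute. It then uses a fixed minimizing assignment of the block for the resulting values of the $y$ variables.

Each term outside $I_0$ involves the projections of a single block. These are real and commute, so the two agents' outcomes are distributed as parts of one joint measurement in the state $I/3$. Each $x_v$ has mean $1/3$, and $x_vx_{v'}=0$ whenever $v\perp v'$. The weights sum to 35, so the expected cost is $C'-35/3<C'-11$. This proves (b). □

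## Appendix B. Proof of Theorem 3

Take $\nu$ from Lemma 2. Write $H(\cdot)$ for von Neumann entropy and $D(\cdot\|\cdot)$ for quantum relative entropy. We use two standard facts. First, $D$ does not increase when a quantum channel is applied to both arguments (Lindblad, 1975). Second, $D$ is at most the sandwiched Rényi divergence of order two (Müller-Lennert, Dupuis, Szehr, Fehr, & Tomamichel, 2013). That is, if the support of a state $\xi$ lies in that of $\rho$, then

$$D(\xi\|\rho)\le\log\operatorname{Tr}\big(\xi\rho^{-1/2}\xi\rho^{-1/2}\big),$$

with inverses taken on the support.

For $m(h)>0$, let $\sigma_h=\operatorname{Tr}_{\mathcal{H}}\big(\sigma(P(h)\otimes I)\big)/m(h)$ be the observer's state given $h$. Let $\sigma_\emptyset$ be its unconditional state, and put $m(\emptyset)=1$. Denote the random joint history through step $j$ by $h^j$, with $h^{-1}=\emptyset$.

By (1), conditional on the part of the trajectory preceding $a^j$, the observer's state is $\sigma_{h^{j-1}}$ and the realized action has probability $m(h^j)/m(h^{j-1})$. Hence

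$$H_j=\mathbb{E}\Big[-\log\frac{m(h^j)}{m(h^{j-1})}+H(\sigma_{h^j})-H(\sigma_{h^{j-1}})\Big].$$

The sum over $j$ telescopes. Since $\mathbb{E}\,\sigma_{h^t}=\sigma_\emptyset$, we obtain

$$\sum_{j=0}^tH_j=\mathbb{E}\big[-\log m(h^t)-D(\sigma_{h^t}\|\sigma_\emptyset)\big]. \tag{4}$$

Every extension of $\rho$ arises from its canonical purification by applying a channel to the purifying system. The unconditional state of that system is the transpose of $\rho$, and its state given $h$ is the transpose of

$$\rho_h=\rho^{1/2}P(h)\rho^{1/2}/m(h).$$

Transposing both arguments does not change $D$. The two facts above therefore give

$$D(\sigma_h\|\sigma_\emptyset)\le D(\rho_h\|\rho)\le\log\frac{\kappa(h)}{m(h)^2}.$$

In particular, $\kappa(h)>0$. For a trajectory $\tau$ with $p_t(\tau)>0$ and joint history $h$, it follows that

$$\log\frac{p_t(\tau)}{q_t(\tau)}=\log\frac{m(h)}{\nu(h)}\le\log\frac{m(h)}{\kappa(h)}\le-\log m(h)-D(\sigma_h\|\sigma_\emptyset).$$

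Taking expectations under $p_t$ and applying (4) completes the proof. □
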